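\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sh}{\mathsf{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf Non-Stationary Bandits under Any Variation Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret guarantees for non-stationary bandits rest on a budget that limits how much the mean rewards vary. Each way of measuring variation, such as total variation or H\"older smoothness, has so far needed its own analysis. We let the measure be an arbitrary shift-invariant seminorm that vanishes on constants. Let $D(L)$ be the largest number of frequencies of white noise that can be retained with expected variation at most $L$. We show that, for a fixed number of arms, the minimax regret under budget $L$ is $\tilde\Theta(\sqrt{T D(L)})$ whenever $D$ grows at most linearly. On the usual smoothness scale this covers every rate from $\sqrt T$ to $T^{3/4}$, and throughout this range a stationary Gaussian process is a nearly worst-case adversary. The threshold is sharp: beyond it, two measures with the same $D$ can have polynomially different regrets. For measures of type 2, which include all stationary kernel norms, we determine the regret with no growth condition. We also prove a converse to the principle that smoothness lowers regret. Any measure that yields the $\beta$-H\"older regret rate, with $\beta>1/2$, forces the rewards to have $\beta-1/2$ derivatives after a relabeling of frequencies.
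\end{abstract}

\section{Introduction}
A decision maker who observes only the outcomes of the actions she takes must pay for everything she learns. When the mean rewards move over time, what she learns also expires. If they move arbitrarily, she cannot follow the best action at all. The theory of non-stationary bandits therefore fixes a way of measuring variation and grants the environment a budget.

The choice of measure matters. Under a total variation budget, the minimax regret over $T$ rounds is of order $T^{2/3}$ \cite{BGZ}. Jia, Xie, Kallus and Frazier \cite{JXKF} discovered that bounding the second derivative lowers it to $T^{3/5}$. They proved a lower bound of $T^{(\beta+1)/(2\beta+1)}$ for $\beta$-H\"older rewards and conjectured that it is tight for every $\beta$. Suk \cite{Suk} established this rate, assuming that the gaps to the best arm are H\"older.

These analyses are local in time. The policies restart, and the lower bounds place an independent bump in each of many epochs. Many natural kinds of regularity are not local. Consider click-through rates with a daily profile that changes slowly from one day to the next. Their total variation and derivatives are large, and the best arm changes every day. The bounds above treat this environment as very hard, although it is highly predictable. Rather than analyze one more model, we ask:
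\begin{center}
Q1: {\em Given an arbitrary way of measuring variation, what is the minimax regret?}
\end{center}

The answer comes from applying the measure to pure noise. Take white noise, and retain as many of its frequencies as possible while keeping the expected variation below the budget $L$. If $D(L)$ frequencies can be retained, then for a fixed number of arms
\begin{equation}\label{eq:formula}
\text{minimax regret}=\tilde\Theta\big(\sqrt{T\,D(L)}\big),
\end{equation}
provided that $D$ grows at most linearly. For total variation, $D(1)\approx T^{1/3}$. For $\beta$-H\"older rewards, $D(1)\approx T^{1/(2\beta+1)}$. Both known rates follow.

Once all measures are considered together, the question of \cite{JXKF} can also be reversed:
\begin{center}
Q2: {\em Can a variation budget give low regret for any reason other than smoothness?}
\end{center}
Below $T^{3/4}$ it cannot, provided that we may choose which frequencies count as slow.

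\subsection{Our Contributions}
A variation measure is any shift-invariant seminorm that vanishes on constants. For $q=1,2$, let $D_q(L)=\sup_{s\ge1}D(sL)/s^q$.

\begin{enumerate}
\item {\bf Bounds for every measure.} Up to logarithmic factors, the minimax regret with $k$ arms lies between
\[
\min\Big\{T,\sqrt{kT\,D_2(L/\sqrt k)}\Big\}\quad\text{and}\quad\sqrt{kT\,D_1(L\sqrt k)};
\]
see Theorems \ref{thm:lb} and \ref{thm:ub}. The constants do not depend on the measure. When $D$ grows at most linearly, this gives \eqref{eq:formula}. For measures of type 2, the regret for fixed $k$ is $\tilde\Theta(\sqrt{TD_2(L)})$ with no growth condition (Theorem \ref{thm:type2}).
\item {\bf Structural consequences.}
\begin{enumerate}
\item {\bf Gaussian adversaries suffice.} The lower bound always uses band-limited Gaussian noise. So in all these cases, a model-free adversary is no stronger than a stationary Gaussian process known to the learner, up to logarithmic factors.
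\item {\bf Low regret implies smoothness.} If a measure yields the $\beta$-H\"older rate with $\beta>1/2$, then for each $n$ there are $\tilde O(n)$ fixed sinusoids that approximate every sequence of unit variation to within $\tilde O(n^{1/2-\beta})$ (Theorem \ref{thm:converse}).
\item {\bf Smooth seasonality is free.} A smooth daily profile that evolves smoothly has the same regret rate as a smooth trend, however many days there are (Section \ref{sec:examples}).
\end{enumerate}
\item {\bf Sharpness.} For every exponent in $(3/4,1)$, we give two measures with identical $D$. One attains our lower bound with that exponent, and the other attains our polynomially larger upper bound (Theorem \ref{thm:sharp}). Both ends of the dependence on $k$ are also attained (Proposition \ref{prop:k}).
\end{enumerate}

\section{Formulation}
There are $k$ arms and $T$ rounds, with $2\le k\le T$. The reward of arm $a$ in round $t$ has mean $r_a(t)\in[-1,1]$. The rewards are independent, and their deviations from the means are $1$-subgaussian. In round $t$, a possibly randomized policy chooses an arm $A_t$ using its past observations and sees that arm's reward $Y_t$.

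We write $c,C$ for positive absolute constants whose values may change. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log T$. The Euclidean norm is $\|\cdot\|$. For $f\in\R^N$ we put $\|f\|_{L^p}=(N^{-1}\sum_t|f(t)|^p)^{1/p}$, with the maximum for $p=\infty$.

\subsection{Variation Measures and Bandwidth}
To speak of time shifts, we embed the horizon $[T]=\{1,\dots,T\}$ in a cycle $\Z_N$ with $T\le N\le2T$. Let $\sh$ be the cyclic shift on $\R^N$.

\begin{definition}[Variation Measure]
A {\em variation measure} is a seminorm $V$ on $\R^N$ that vanishes on constants and satisfies $V(\sh f)=V(f)$. For $L>0$, the family $\Sigma_k(V,L)$ consists of the instances in which each $r_a$ is the restriction to $[T]$ of some $f_a$ with $V(f_a)\le L$.
\end{definition}

For example, for an integer $\beta\ge1$ and $p\in[1,\infty]$, let
\[
V_{\beta,p}(f)=N^\beta\,\|(\sh-I)^\beta f\|_{L^p}.
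\]
Then $V_{1,1}$ is total variation. Taking $N=2T$ leaves room to join the two ends of the horizon. In particular, a function in the $\beta$-H\"older class of \cite{JXKF} extends to a $2$-periodic function whose derivative of order $\beta-1$ is $O_\beta(L)$-Lipschitz. Their instances therefore lie in $\Sigma_k(V_{\beta,\infty},O_\beta(L))$.

A {\em band} is any set of frequencies $\Lambda\subseteq\Z_N$ with $\Lambda=-\Lambda$. It need not be an interval. Let $P_\Lambda$ be the orthogonal projection onto the real sequences whose Fourier transform is supported in $\Lambda$. Its rank is $|\Lambda|$. Throughout, $g$ is a standard Gaussian vector in $\R^N$.

\begin{definition}[Bandwidth]
The {\em bandwidth} of the budget $L$ is
\[
D(L)=\max\{|\Lambda|:\ \Lambda\text{ is a band and }\E V(P_\Lambda g)\le L\}.
\]
For $q=1,2$, set $D_q(L)=\sup_{s\ge1}D(sL)/s^q$.
\end{definition}

The definition immediately gives
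\begin{equation}\label{eq:scaling}
1\le D\le D_2\le D_1\le N,\qquad D_q(\lambda L)\le\lambda^qD_q(L)\quad\text{for }\lambda\ge1.
\end{equation}

\subsection{The Regret}
\begin{definition}[Regret]
The {\em regret} of a policy on an instance is $\E\sum_{t=1}^T(\max_ar_a(t)-r_{A_t}(t))$. The {\em minimax regret} $\Reg_k(V,L)$ is the infimum over policies of the supremum of the regret over $\Sigma_k(V,L)$.
\end{definition}

As in \cite{BGZ,JXKF}, the policy may depend on $V$, $L$ and $T$.

\section{Related Work}
We discuss four lines of work.

\medskip\noindent{\bf Model-free Non-stationarity.}
Minimax rates are known for total variation \cite{BGZ}, Lipschitz drift \cite{KG}, and H\"older smoothness \cite{JXKF,Suk}. Further particular budgets have been studied for convex and kernelized rewards \cite{CWW2,CS}. Exactly periodic rewards are treated in \cite{CWW1}.

The closest result is that of Suk \cite{Suk}, which builds on the significant shifts of Suk and Kpotufe \cite{SK}. For H\"older gaps it is sharp in $k$ and needs no tuning, and in these two respects it is stronger than ours. However, a bound based on counting shifts charges for significant changes of the best arm even when they could have been predicted. We know of no earlier characterization of the rate for a general variation measure.

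\medskip\noindent{\bf Model-based Non-stationarity.}
Slivkins and Upfal \cite{SU} study Brownian rewards. Min and Russo \cite{MR} bound Bayesian regret through the entropy rate of the optimal action. Bardou and Thiran \cite{BT} relate the regret of time-varying Bayesian optimization to the spectrum of the temporal kernel. These papers assume a stochastic model. In ours, the Gaussian model emerges as the worst case.

\medskip\noindent{\bf Minimax Estimation and Convex Geometry.}
Gaussian priors are asymptotically least favorable for estimation over ellipsoids \cite{Pinsker}. Projection estimators are nearly optimal over orthosymmetric quadratically convex sets \cite{DLM}, and our Lemma \ref{lem:type2} adapts that argument. Neykov characterizes estimation over convex sets by local entropy \cite{Ney1} and treats type-2 bodies through Kolmogorov widths \cite{Ney2}. Our key lemma uses Pisier's $K$-convexity inequality \cite{Pisier} through the trace duality of Figiel and Tomczak-Jaegermann \cite{FTJ}.

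\medskip\noindent{\bf Time as a Context.}
Given a cover of the reward class, one obtains an upper bound from EXP4 \cite{ACFS} or SquareCB \cite{FR}. This leaves open how large the cover is and whether the bound is tight. Our key lemma settles both points. Those methods would also lose an extra power of $k$ here, so we design a different policy. It borrows independent accuracy levels from Auer \cite{Auer}, sampling rates inverse to the gap from Abe and Long \cite{AL}, and a second-order weight update in the style of \cite{CMS}. The idea of ignoring small disagreements between forecasts appears in \cite{ACK}.

\section{Lower Bounds}
A general measure may assign enormous variation to every localized bump, so we cannot work epoch by epoch. We draw the rewards from a Gaussian process instead.

\begin{proposition}[Gaussian Instances]\label{prop:gauss}
Let $\Lambda$ be a band of size $n\ge1$. Let the mean rewards be $f_a=\eps\sqrt{N/n}\,P_\Lambda g_a$, where $g_1,\dots,g_k$ are independent copies of $g$, and let the reward noise be standard Gaussian. If $\eps^2\le kn/(560N\log k)$, then every policy has expected regret at least $c\,\eps T/\sqrt{\log k}$.
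\end{proposition}

The reason is that past observations reduce the posterior variances of $f_1(t),\dots,f_k(t)$ by a small total amount, however they were allocated. Most arms thus look almost unexplored, and with constant probability one of them beats the chosen arm. Scaling the process to fit the budget gives the following.

\begin{theorem}[Main Lower Bound]\label{thm:lb}
For every variation measure $V$ and every $L>0$,
\[
\Reg_k(V,L)\ge\frac{c}{\log T}\min\Big\{T,\sqrt{kT\,D_2(L/\sqrt k)}\Big\}.
\]
In particular, $\Reg_k(V,L)\ge c\sqrt{TD_2(L)}/\log T$.
\end{theorem}

Both proofs are in Appendix \ref{app:lb}.

\section{Upper Bounds}
We first give a policy for rewards that are close to a known subspace plus a known finite set. We then show that every variation budget forces this structure.

\subsection{The Thinned Elimination Policy}
The inputs are a subspace $E\subseteq\R^T$ of dimension at most $n$, where $n\ge1$, a finite set $\cN\subset\R^T$ with $\log|\cN|\le H$, and a radius $\rho$. Projecting $\cN$ onto $E^\perp$ does not change $E+\cN$, so we assume $\cN\subset E^\perp$. Let $\phi_t$ be the $t$-th row of a matrix whose columns form an orthonormal basis of $E$. Put
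\[
m=n+kH+\rho^2,\qquad\delta=\sqrt{km/T}.
\]
If $\delta\ge1$, play arbitrarily. Otherwise let $J=\lceil\log_2(1/\delta)\rceil$ and $\Delta_j=2^{-j}$. For $j\in[J]$, let $q_j\le1$ be the smallest integer power of two that is at least $\delta/(k\Delta_j)$.

The policy keeps one {\em unit} $(a,j,q)$ for each arm $a$, level $j\in[J]$ and rate $q\in\{q_j,2q_j,\dots,1\}$. A unit uses only the set $\mathcal I$ of past rounds in which it pulled the arm itself. In round $t$ it computes
\[
G_t=T^{-2}I+\sum_{s\in\mathcal I}\phi_s\phi_s^\top,\qquad\sigma_t^2=\phi_t^\top G_t^{-1}\phi_t.
\]
The unit is {\em narrow} if $\sigma_t^2\le\Delta_j^2/(2\log T)$, and {\em wide} otherwise. For each $h\in\cN$ it forms the ridge prediction
\[
\mu_t^h=\mathrm{clip}_{[-1,1]}\Big(h(t)+\phi_t^\top G_t^{-1}\sum_{s\in\mathcal I}\phi_s\,(Y_s-h(s))\Big).
\]
The unit combines these predictions using weights $\pi(h)$, initially equal to $1$. Let $\psi(x)=\mathrm{sign}(x)(|x|-\Delta_j)_+$. The unit's {\em forecast} $\hat\mu_t$ is the smallest solution in $[-1,1]$ of
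\begin{equation}\label{eq:balance}
\sum_{h\in\cN}\pi(h)\,\psi(\mu_t^h-\hat\mu_t)=0.
\end{equation}
A solution exists by the intermediate value theorem. When the unit pulls, it adds $t$ to $\mathcal I$. If it was narrow, it also updates
\begin{equation}\label{eq:update}
\pi(h)\leftarrow\pi(h)\exp\Big(\tfrac18\psi_t^h\,(Y_t-\hat\mu_t)-\tfrac5{64}(\psi_t^h)^2\Big),\qquad\psi_t^h=\psi(\mu_t^h-\hat\mu_t).
\end{equation}

\begin{algorithm}[h]
\caption{Thinned Elimination Policy, Round $t$}\label{alg}
\begin{algorithmic}[1]
\State $\cA_0\gets[k]$
\For{$j=1,\dots,J$}
\For{$a\in\cA_{j-1}$, in increasing order}
\For{$q=q_j,2q_j,\dots,1$} \Comment{Unit $(a,j,q)$ is {\em visited}}
\State With probability $q$: pull $a$, update this unit, and end the round
\If{the unit is narrow} set $\hat r_a$ to its forecast and leave the $q$-loop
\EndIf
\EndFor
\EndFor
\State $\cA_j\gets\{a\in\cA_{j-1}:\hat r_a\ge\max_{b\in\cA_{j-1}}\hat r_b-6\Delta_j\}$
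\EndFor
\State Pull any arm in $\cA_J$ and discard the reward
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Generic Upper Bound]\label{prop:generic}
If every $r_a$ is within Euclidean distance $\rho$ of $E+\cN$, then Algorithm \ref{alg} has regret at most
\[
C\log^3T\,\sqrt{kT\,(n+kH+\rho^2)}.
\]
\end{proposition}

The dimension $n$ is not multiplied by a second factor of $k$, although there are $kn$ linear parameters. This is because a narrow unit's ridge noise is below $\Delta_j$, and $\psi$ ignores differences of that size. The remaining errors are controlled on average: each unit pulls on a random sample of its visits, so its accuracy on pulls transfers to all visits. The proof is in Appendix \ref{app:generic}.

\subsection{Arbitrary Measures}
The {\em Gaussian width} of $K\subseteq\R^N$ is $w(K)=\E\sup_{x\in K}\langle g,x\rangle$. The bandwidth only records which Gaussian processes fit in the budget. The next lemma shows that it controls every sequence that does.

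\begin{lemma}[Key Lemma: Few Frequencies and a Thin Remainder]\label{lem:key}
For every variation measure $V$ and every $L>0$, there is a band $\Lambda$ with
\[
|\Lambda|<2D_1(L)\qquad\text{and}\qquad w\big(\{f-P_\Lambda f:V(f)\le L\}\big)\le C\log^2N\cdot D_1(L).
\]
\end{lemma}

We take $\Lambda$ to be a maximal band on which noise has low variation per frequency. Noise on any band outside $\Lambda$ then has high variation. If the remainder had large width, some nonlinear function of $g$ would stay within the budget and correlate strongly with $g$ outside $\Lambda$. Pisier's inequality replaces this function by a linear one, and averaging over shifts makes it a filter. The filter exhibits a band outside $\Lambda$ on which noise has low variation, which is a contradiction. Appendix \ref{app:key} has the details.

\begin{theorem}[Main Upper Bound]\label{thm:ub}
For every variation measure $V$ and every $L>0$,
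\[
\Reg_k(V,L)\le C\log^4T\,\sqrt{kT\,D_1(L\sqrt k)}.
\]
\end{theorem}

\begin{proof}
Let $d=D_1(L\sqrt k)$ and apply Lemma \ref{lem:key} with budget $L\sqrt k$. Then $|\Lambda|<2d$. By homogeneity, $K=\{f-P_\Lambda f:V(f)\le L\}$ has width at most $Cd\log^2N/\sqrt k$. Sudakov's inequality \cite[Section 7.4]{Ver} states that $K$ has a Euclidean $\rho$-net of log-cardinality at most $Cw(K)^2/\rho^2$. Choose $\rho^2=d\log^2N$, so that $kH\le Cd\log^2N$. Restrict the net and the range of $P_\Lambda$ to $[T]$, and apply Proposition \ref{prop:generic}.
\end{proof}

\subsection{Measures of Type 2}
We say that $V$ has {\em type 2} with constant $\tau\ge1$ if
\[
\E V\Big(\sum_iz_if_i\Big)\le\tau\Big(\sum_iV(f_i)^2\Big)^{1/2}
\]
for every finite family $(f_i)$, where the $z_i$ are independent standard Gaussians. Every Hilbertian seminorm has $\tau=1$. This includes the reproducing kernel norm of any stationary kernel on $\Z_N$, taken modulo constants. For any circulant matrix $B$ and $p\in[2,\infty]$, the seminorm $\|Bf\|_{L^p}$ has $\tau\le C\sqrt{\log N}$.

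\begin{lemma}[Linear Approximation]\label{lem:type2}
If $V$ has type 2 with constant $\tau$, there is a band $\Lambda$ with $|\Lambda|\le2D_2(\tau L)$ such that $\|f-P_\Lambda f\|^2\le4(1+\log N)D_2(\tau L)$ whenever $V(f)\le L$.
\end{lemma}

The proof is in Appendix \ref{app:key}. Applying Proposition \ref{prop:generic} with $\cN=\{0\}$, and then \eqref{eq:scaling}, yields the next theorem. Given $\Lambda$, the policy now runs in polynomial time.

\begin{theorem}[Upper Bound, Type 2]\label{thm:type2}
If $V$ has type 2 with constant $\tau$, then
\[
\Reg_k(V,L)\le C\tau\log^4T\,\sqrt{kT\,D_2(L)}.
\]
\end{theorem}

\section{The Minimax Regret}
From here on, asymptotic statements refer to a family of measures, one for each $T$. Hidden factors may depend on fixed exponents such as $\beta$ and $\gamma$.

\subsection{Matching Bounds}
\begin{theorem}[Characterization]\label{thm:main}
Fix $k$ and let $\kappa=\tilde O(1)$. Then $\Reg_k(V,L)=\tilde\Theta(\sqrt{TD_2(L)})$ in each of the following cases:
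\begin{enumerate}
\item[(i)] $D(sL)\le\kappa sD(L)$ for all $s\ge1$;
\item[(ii)] $V$ has type 2 with constant $\kappa$;
\item[(iii)] for some fixed $\gamma<1/2$, $\Reg_2(V,sL)\le\kappa s^\gamma\Reg_2(V,L)$ for all $s\ge1$.
\end{enumerate}
In case (i), $D_2(L)$ may be replaced by $D(L)$.
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{thm:lb}, and case (ii) follows from Theorem \ref{thm:type2}. In the other cases, Theorem \ref{thm:ub} and \eqref{eq:scaling} give $\Reg_k(V,L)=\tilde O(\sqrt{TD_1(L)})$. Under (i), we have $D(L)\le D_2(L)\le D_1(L)\le\kappa D(L)$.

Under (iii), let $R=\Reg_2(V,L)>0$ and pick $s\ge1$ with $D(sL)/s\ge D_1(L)/2$. The upper bound at $L$ and the lower bound at $sL$ give
\[
R^2=\tilde O\big(TD(sL)/s\big)=\tilde O\big(\Reg_2(V,sL)^2/s\big)=\tilde O(s^{2\gamma-1}R^2).
\]
Hence $s=\tilde O(1)$, and $D_1(L)\le2sD_2(L)=\tilde O(D_2(L))$.
\end{proof}

Case (iii) assumes nothing about the geometry of $V$. Whenever the regret grows polynomially more slowly than $\sqrt L$, Gaussian adversaries are nearly worst-case. Moreover, none of our bounds depends on the order in which the points of $[T]$ are presented. The one-way nature of exploration in time, emphasized in \cite{JXKF}, thus costs at most logarithmic factors in these cases.

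The typical bandwidth is a power law,
\begin{equation}\label{eq:power}
D(L)=\tilde\Theta\Big(\min\big\{T,\ 1+(L^2T)^{1/(2\beta+1)}\big\}\Big).
\end{equation}
Case (i) holds for $\beta\ge1/2$, which corresponds to rates up to $T^{3/4}$. For such $\beta$ and all $k\le T$, Theorems \ref{thm:lb} and \ref{thm:ub} read
\begin{equation}\label{eq:krange}
\tilde\Omega\Big(k^{\frac{\beta}{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}\Big)\le\Reg_k(V,1)\le\tilde O\Big((kT)^{\frac{\beta+1}{2\beta+1}}\Big).
\end{equation}

\subsection{Low Regret Implies Smoothness}
\begin{theorem}[Converse]\label{thm:converse}
Fix $\beta\ge1/2$. The following are equivalent, with hidden factors uniform in $L$ and $n$.
\begin{enumerate}
\item[(a)] $\Reg_2(V,L)=\tilde O\big(\sqrt T+L^{1/(2\beta+1)}T^{(\beta+1)/(2\beta+1)}\big)$ for all $L>0$.
\item[(b)] $D(L)=\tilde O\big(1+(L^2T)^{1/(2\beta+1)}\big)$ for all $L>0$.
\item[(c)] For every $n\ge1$ there is a band $\Lambda_n$ of size $\tilde O(n)$ such that $\{f-P_{\Lambda_n}f:V(f)\le1\}$ has Gaussian width $\tilde O(\sqrt T\,n^{1/2-\beta})$.
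\end{enumerate}
When they hold, every $f\in\R^N$ satisfies
\begin{equation}\label{eq:jackson}
\|f-P_{\Lambda_n}f\|_{L^2}\le\tilde O(n^{1/2-\beta})\,V(f).
\end{equation}
\end{theorem}

\begin{proof}
Theorem \ref{thm:lb} shows that (a) implies (b). Assume (b) and take $L=n^{\beta+1/2}/\sqrt T$. Since $2/(2\beta+1)\le1$, we have $D_1(L)=\tilde O(n)$. Lemma \ref{lem:key}, divided by $L$, gives (c).

Assume (c) and take $n=1+(L^2T)^{1/(2\beta+1)}$. The remainder for budget $L$ has width $\tilde O(n)$. By Sudakov's inequality it has a $\sqrt n$-net of log-cardinality $\tilde O(n)$, so Proposition \ref{prop:generic} gives (a).

Finally, a symmetric set containing $x$ has width at least $\sqrt{2/\pi}\,\|x\|$. Thus (c) implies \eqref{eq:jackson}.
\end{proof}

If $\Lambda_n$ consists of the lowest frequencies, \eqref{eq:jackson} is the classical description of $\beta-1/2$ derivatives in $L^2$, up to logarithms. In general, it is that description after a relabeling of frequencies. The loss of half a derivative is needed already for total variation, where $\beta=1$ and a step function has error of order $n^{-1/2}$.

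\subsection{Examples}\label{sec:examples}
Let $B$ be a real circulant matrix with eigenvalues $b_\xi$, where $b_0=0$, and let $V(f)=\|Bf\|_{L^p}$. Each coordinate of $BP_\Lambda g$ is Gaussian with variance $v_\Lambda=N^{-1}\sum_{\xi\in\Lambda}|b_\xi|^2$. Hence, for every $p\in[1,\infty]$,
\[
\sqrt{2v_\Lambda/\pi}\le\E V(P_\Lambda g)\le\sqrt{2v_\Lambda\log(2N)}.
\]
So $D(L)$ is found by adding up the smallest $|b_\xi|^2$ until they reach about $L^2N$. If the $n$-th smallest $|b_\xi|$ over $\xi\ne0$ is $\tilde\Theta(n^\beta)$, then \eqref{eq:power} holds. Below, $k$ is fixed, $L=1$, and frequencies are represented in $(-N/2,N/2]$.

\medskip\noindent{\bf Smooth trends.}
For $V_{\beta,p}$ we have $|b_\xi|\asymp|\xi|^\beta$. The regret is $\tilde\Theta(T^{(\beta+1)/(2\beta+1)})$ for every $p$.

\medskip\noindent{\bf Evolving seasonality.}
Suppose the cycle consists of $M$ days of $d$ rounds each. Let $B_1=d^\beta(\sh-I)^\beta$ measure change within a day, and let $B_2=M^\beta(\sh^d-I)^\beta$ measure change across days. Set
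\[
V(f)=\|B_1f\|_{L^p}+\|B_2f\|_{L^p}+\|B_1B_2f\|_{L^p}.
\]
Write $\xi=jM+l\ne0$ with $|l|\le M/2$. The moduli of the three eigenvalues at $\xi$ sum to order $((1+|j|)(1+|l|))^\beta$. The $n$-th smallest value of $(1+|j|)(1+|l|)$ lies between $cn/\log N$ and $Cn$. The regret is therefore $\tilde\Theta(T^{(\beta+1)/(2\beta+1)})$, {\em uniformly in $M$}. Yet for $d\ge3$ the family contains $r_1(t)=-r_2(t)=c_\beta\sin(2\pi t/d)$. This instance has total variation of order $M$, which can be linear in $T$.

\medskip\noindent{\bf Spectral budgets.}
Let $c_\xi(f)=N^{-1}\sum_tf(t)e^{-2\pi i\xi t/N}$ and $V(f)=\sum_{\xi\ne0}|\xi|^\alpha|c_\xi(f)|$, with $\alpha\ge0$. This measure favors a few cycles of unknown periods. Since $\E|c_\xi(g)|\asymp N^{-1/2}$, the power law \eqref{eq:power} holds with $\beta=\alpha+1/2$. The regret is $\tilde\Theta(T^{1/2+1/(4\alpha+4)})$.

\medskip\noindent{\bf Analytic rewards.}
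For $V(f)=\max_{\xi\ne0}e^{|\xi|}|c_\xi(f)|$, we have $D(s)=O(\log(sT))$ for $s\ge1$. The regret is $\tilde\Theta(\sqrt T)$, as for stationary bandits.

\section{Sharpness}
For $\beta<1/2$ in \eqref{eq:power}, Theorems \ref{thm:lb} and \ref{thm:ub} give the exponents $(\beta+1)/(2\beta+1)$ and $1-\beta/2$. The second is strictly larger, and neither can be improved.

\begin{theorem}[The Threshold $T^{3/4}$]\label{thm:sharp}
For each $\beta\in(0,1/2)$, there are variation measures $V,V'$ with the same function $D$, satisfying \eqref{eq:power}, such that
\[
\Reg_2(V,1)=\tilde\Theta\big(T^{\frac{\beta+1}{2\beta+1}}\big)\qquad\text{and}\qquad\Reg_2(V',1)=\tilde\Theta\big(T^{1-\beta/2}\big).
\]
\end{theorem}

Similarly, $V_{1,\infty}$ and $V_{1,1}$ have the same bandwidth up to logarithms, but they lie at opposite ends of \eqref{eq:krange}.

\begin{proposition}[Dependence on $k$]\label{prop:k}
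We have $\Reg_k(V_{1,\infty},1)=\tilde\Theta(k^{1/3}T^{2/3})$. For every integer $\beta\ge1$ and $k\le T^{1/(2\beta)}$, we have $\Reg_k(V_{\beta,1},1)=\tilde\Theta((kT)^{(\beta+1)/(2\beta+1)})$.
\end{proposition}

Both results are proved in Appendix \ref{app:sharp}.

\section{Conclusions and Future Directions}
Between $\sqrt T$ and $T^{3/4}$, the regret under a variation budget is determined by the number of frequencies of noise that the budget can hold. Three questions remain. First, the bandwidth does not determine the regret of general measures above $T^{3/4}$, nor the exact power of $k$, so a finer invariant is needed there. Second, outside type 2 our policy enumerates a net and is not computationally efficient. Third, our policy knows $V$ and $L$, and we have not addressed adaptation to either.

\appendix
\section{Proofs of the Lower Bounds}\label{app:lb}
\subsection{Proof of Proposition \ref{prop:gauss}}
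All diagonal entries of $P_\Lambda$ equal $n/N$. So we can write $f_a(t)=\eps\langle\theta_a,x_t\rangle$, where the $\theta_a$ are independent standard Gaussian vectors in $\R^n$, $\|x_t\|=1$, and $\sum_{t\le N}x_tx_t^\top=(N/n)I$.

Fix a round $t$ and put $X_a=f_a(t)/\eps$. Unconditionally, the $X_a$ are independent standard Gaussians. Let $\mathcal H$ consist of the history before round $t$ together with $A_t$. The likelihood factorizes over arms. Given $\mathcal H$, the $\theta_a$ are therefore independent Gaussians with covariances $(I+M_a)^{-1}$, where
\[
M_a=\eps^2\sum_{s<t:A_s=a}x_sx_s^\top.
\]
Let $m_a$ and $1-v_a$ be the conditional mean and variance of $X_a$. Since $I-(I+M_a)^{-1}\preceq M_a$,
\[
\sum_av_a\le\eps^2\sum_{s\le N}\langle x_s,x_t\rangle^2=\eta k,\qquad\text{where }\eta=\frac{\eps^2N}{kn}.
\]
The law of total variance gives $\E m_a^2=\E v_a$, so $\E\sum_a(m_a^2+v_a)\le2\eta k$.

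Call arm $a$ {\em fresh} if $m_a^2+v_a\le40\eta$. The expected number of other arms is at most $k/20$. With probability at least $4/5$, more than $3k/4$ arms are fresh. Call this $\mathcal H$-measurable event $\mathcal G$. On $\mathcal G$, at least $3k/4-1\ge k/4$ fresh arms differ from $A_t$.

Let $\bar\Phi$ be the standard Gaussian tail function, and define $u$ by $\bar\Phi(u)=1/(5k)$. Then $1\le u^2\le2\log(5k)\le7\log k$, so the hypothesis gives $40\eta\le1/(2u^2)$. For a fresh arm,
\[
\frac{u+1/u-m_a}{\sqrt{1-v_a}}\le\Big(u+\frac2u\Big)\Big(1+\frac1{2u^2}\Big)\le u+\frac4u.
\]
The Mills ratio bounds give $\bar\Phi(u+4/u)\ge c\bar\Phi(u)$ for $u\ge1$. Each fresh arm therefore has $X_a>u+1/u$ with conditional probability at least $c/k$.

On $\mathcal G$, some arm other than $A_t$ thus exceeds $u+1/u$ with conditional probability at least a constant $c'>0$. This event is conditionally independent of $X_{A_t}$. Also, $\Prb(X_{A_t}>u)\le\Prb(\max_aX_a>u)\le1/5$. Hence
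\[
\Prb\big(\max_aX_a-X_{A_t}>1/u\big)\ge c'\,\Prb(\mathcal G,\ X_{A_t}\le u)\ge3c'/5.
\]
Every round therefore contributes at least $c\eps/\sqrt{\log k}$ to the regret.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:lb}}
Fix $s\ge1$. Take a band of size $n=D(sL/\sqrt k)$ with $\E V(P_\Lambda g)\le sL/\sqrt k$. For a small constant $c_1$, apply Proposition \ref{prop:gauss} with
\[
\eps=\frac{c_1}{\sqrt{\log T}}\min\Big\{1,\ \frac1s\sqrt{\frac{kn}{N}}\Big\}.
\]
Then $\E V(f_a)\le c_1L/\sqrt{\log T}$.

For a unit vector $x$, conditioning on $\langle g,x\rangle$ and applying Jensen's inequality gives $V(P_\Lambda x)\le\sqrt{\pi/2}\,\E V(P_\Lambda g)$. This bounds the Lipschitz constant of $g\mapsto V(P_\Lambda g)$. Gaussian concentration yields
\[
\Prb\big(V(f_a)>(1+\sqrt{\pi/2}\,y)\,\E V(f_a)\big)\le e^{-y^2/2}\qquad(y>0).
\]
Let $\mathcal B$ be the event that $V(f_a)>L$ or $|f_a(t)|>1$ for some $a,t$. By a union bound, $\Prb(\mathcal B)\le T^{-C_1}$, where $C_1$ can be made arbitrarily large by decreasing $c_1$. By Cauchy--Schwarz, $\mathcal B$ contributes at most $2\eps T\sqrt{k\Prb(\mathcal B)}$ to the expected regret. For large $C_1$, this is at most half the bound of Proposition \ref{prop:gauss}.

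So every policy has regret at least $c\eps T/\sqrt{\log T}$ on some instance in $\Sigma_k(V,L)$. Use $N\le2T$ and take the supremum over $s$. The last claim of the theorem follows from $kD_2(L/\sqrt k)\ge D_2(L)$ and $D_2\le2T$.\hfill$\square$

\section{Proof of Proposition \ref{prop:generic}: The Generic Upper Bound}\label{app:generic}
\subsection{Preliminaries}
The regret is at most $2T$, so assume $\delta<1$. Then $\delta/2<\Delta_J\le\delta$ and $q_j\ge\delta/k\ge1/T$. There are $O(\log T)$ levels and $O(\log T)$ rates at each level.

Draw in advance an independent coin for each unit and round. Draw also an independent copy of the whole reward table for each level, and one for the last line of Algorithm \ref{alg}. Each round reads a single entry, chosen independently of that round's entries. Hence this construction does not change the law of the interaction. We use two facts.

\medskip\noindent{\bf (F1)} {\em The pull times of the level-$j$ units are independent of the level-$j$ reward table.}

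Within level $j$, the control flow depends only on $\cA_{j-1}$, the coins, and the values $\sigma_t$. The latter depend only on earlier pull times. Forecasts at level $j$ influence only higher levels and the last line. By induction on $t$, the full states of the levels below $j$ and the pull times at level $j$ are thus functions of the coins and the tables below level $j$.

\medskip\noindent{\bf (F2)} {\em For a unit of rate $q$ and any $W_t\ge0$ determined by the rounds before $t$,}
\[
\E[W_t\mathbf 1\{\text{the unit pulls at }t\}]=q\,\E[W_t\mathbf 1\{\text{the unit is visited at }t\}].
\]
Indeed, the unit's coin is independent of the past and of whether the unit is visited.

\subsection{Accuracy of One Unit}
\begin{lemma}[Forecast Error]\label{lem:unit}
For the unit $(a,j,q)$, let $e_t=(|\hat\mu_t-r_a(t)|-2\Delta_j)_+$. Then
\[
\E\sum_{t:\ \mathrm{visited\ and\ narrow}}e_t^2\le C\,(H/q+\rho^2+1).
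\]
\end{lemma}

\begin{proof}
Write $r=r_a$ and $\Delta=\Delta_j$. Let $\sum'$ denote summation over the rounds in which the unit is narrow and pulls. In these rounds $\sigma_t\le1$. Decompose
\[
r(t)=\phi_t^\top\theta+h^*(t)+z(t),
\]
where the first term is the projection of $r$ onto $E$, $h^*\in\cN$, and $\|z\|\le\rho$. Note that $\|\theta\|^2\le T$.

\medskip\noindent{\em Step 1: the prediction based on $h^*$.}
Let $v=r-h^*$. Before clipping, the error of $\mu_t^{h^*}$ is $b_t+\nu_t$, where
\[
b_t=\phi_t^\top G_t^{-1}\sum_{s\in\mathcal I}\phi_sv(s)-v(t),\qquad
\nu_t=\phi_t^\top G_t^{-1}\sum_{s\in\mathcal I}\phi_s(Y_s-r(s)).
\]
Adding $t$ to $\mathcal I$ increases $\min_\vartheta\{T^{-2}\|\vartheta\|^2+\sum_{s\in\mathcal I}(v(s)-\phi_s^\top\vartheta)^2\}$ by exactly $b_t^2/(1+\sigma_t^2)$, as one sees by completing the square. Summing over pulls and substituting $\vartheta=\theta$ gives
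\[
\sum\nolimits'b_t^2\le2\Big(T^{-1}+\sum_{t:\ \mathrm{pull}}z(t)^2\Big).
\]
Each round is a pull with probability at most $q$, and $q\ge1/T$. Hence $\E\sum'b_t^2\le2q(1+\rho^2)$.

Condition on all the unit's pull times. By (F1), $\nu_t$ is a fixed linear combination of independent $1$-subgaussian variables, and its squared coefficients sum to at most $\sigma_t^2$. In a narrow round, the conditional expectation of $(|\nu_t|-\Delta)_+^2$ is therefore at most
\[
\int_0^\infty4x\,e^{-(x^2+\Delta^2)/(2\sigma_t^2)}\,dx=4\sigma_t^2e^{-\Delta^2/(2\sigma_t^2)}\le4/T.
\]
The expected number of pulls is at most $qT$. Put $d_t=(|\mu_t^{h^*}-r(t)|-\Delta)_+$. Clipping only reduces the error, so $d_t\le|b_t|+(|\nu_t|-\Delta)_+$. Thus
\begin{equation}\label{eq:d}
\E\sum\nolimits'd_t^2\le Cq(\rho^2+1).
\end{equation}

\noindent{\em Step 2: aggregation.}
At a narrow pull, put $x_h=\psi_t^h(r(t)-\hat\mu_t)/8$. Then $|x_h|\le1/2$ and $x_h^2\le(\psi_t^h)^2/16$. Given everything that precedes the reward, the factor in \eqref{eq:update} has expectation at most
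\[
\exp\Big(x_h+\tfrac1{128}(\psi_t^h)^2-\tfrac5{64}(\psi_t^h)^2\Big)\le e^{x_h-x_h^2}\le1+x_h.
\]
By \eqref{eq:balance}, $\sum_h\pi(h)x_h=0$, so the total weight is a supermartingale. By Jensen's inequality, the final weight satisfies $\E\log\pi(h^*)\le H$. Writing $\psi_t=\psi_t^{h^*}$ and using that the noise has mean zero, we obtain
\[
\E\sum\nolimits'\Big(\psi_t\,(r(t)-\hat\mu_t)-\tfrac58\psi_t^2\Big)\le8H.
\]
The definitions of $\psi$ and $d_t$ give
\[
\psi_t\,(r(t)-\hat\mu_t)\ge|\psi_t|(|\psi_t|+\Delta)-|\psi_t|(\Delta+d_t)\ge\tfrac78\psi_t^2-2d_t^2.
\]
Hence $\E\sum'\psi_t^2\le32H+8\,\E\sum'd_t^2$. Since $e_t\le|\psi_t|+d_t$, inequality \eqref{eq:d} yields $\E\sum'e_t^2\le C(H+q(\rho^2+1))$. Now apply (F2).
\end{proof}

\subsection{Counting Pulls}
\begin{lemma}[Pulls at One Level]\label{lem:pulls}
The expected number of pulls at level $j$ is at most $2\delta T/\Delta_j+Ckn\log^3T/\Delta_j^2$.
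\end{lemma}

\begin{proof}
A pull multiplies the unit's $\det G_t$ by $1+\sigma_t^2$. Since $\sum_t\phi_t\phi_t^\top=I$, the sum of $\log(1+\sigma_t^2)$ over its pulls is at most $n\log(1+T^2)$. A wide pull contributes at least $\Delta_j^2/(4\log T)$. So each unit makes at most $Cn\log^2T/\Delta_j^2$ wide pulls.

The unit $(a,j,2q)$ is visited only if $(a,j,q)$ is visited and wide. By (F2), its expected number of pulls is at most twice the expected number of wide pulls of $(a,j,q)$. The first unit $(a,j,q_j)$ makes at most $q_jT\le2\delta T/(k\Delta_j)$ pulls in expectation. Sum over rates and arms.
\end{proof}

\subsection{Summing the Regret}
Fix a round $t$. If level $j$ is completed in this round, let
\[
X_{j,t}=\max_{a\in\cA_{j-1}}\big(|\hat r_a-r_a(t)|-3\Delta_j\big)_+,
\]
using that level's forecasts. Otherwise let $X_{j,t}=0$. Write $r^{(j)}=\max_{a\in\cA_j}r_a(t)$.

If the best arm of $\cA_{j-1}$ is removed, some surviving arm has a forecast more than $6\Delta_j$ higher. So in all cases $r^{(j)}\ge r^{(j-1)}-2X_{j,t}$. Also, every $a\in\cA_j$ has $r_a(t)\ge r^{(j-1)}-12\Delta_j-2X_{j,t}$. Hence every arm in $\cA_j$ is within $12\Delta_j+2\sum_{i\le j}X_{i,t}$ of the best arm. This also holds for $j=0$, with $\Delta_0=1$.

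A pull at level $j$ uses an arm of $\cA_{j-1}$. The regret is therefore at most
\[
12\Delta_JT+24\sum_j\Delta_j\,\E[\text{pulls at level }j]+2\sum_j\E\sum_tX_{j,t}.
\]
Note that $\sum_j\Delta_j^{-1}\le4/\delta$. By Lemma \ref{lem:pulls}, the first two terms total at most $C\delta T\log T+Ckn\log^3T/\delta$.

For the third term, use $(e-\Delta_j)_+\le e^2/\Delta_j$. It shows that $X_{j,t}$ is at most the sum of $e_t^2/\Delta_j$ over the visited narrow units of level $j$. By Lemma \ref{lem:unit} and $\sum_q1/q\le2k\Delta_j/\delta$,
\[
\sum_j\E\sum_tX_{j,t}\le C\sum_j\frac{k}{\Delta_j}\Big(\frac{k\Delta_jH}{\delta}+(\rho^2+1)\log T\Big)\le C\log T\cdot\frac{km}{\delta}.
\]
Since $km/\delta=\delta T=\sqrt{kTm}$, the proposition follows.\hfill$\square$

\section{Proofs of Lemmas \ref{lem:key} and \ref{lem:type2}}\label{app:key}
\subsection{Preliminaries}
For a real $N\times N$ matrix $U$, let $\ell(U)=\E V(Ug)$. This is a seminorm. It is unchanged when $U$ is multiplied by $\sh$ on the left or by an orthogonal matrix on the right. Every contraction $B$ is a convex combination of orthogonal matrices, so $\ell(UB)\le\ell(U)$.

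Suppose $U$ is circulant with eigenvalues $u_\xi$, and $|u_\xi|\ge x>0$ on a band $\Gamma$. Let $B$ be the real circulant with eigenvalues $x/u_\xi$ on $\Gamma$ and $0$ elsewhere. Then $B$ is a contraction and $UB=xP_\Gamma$, so
\begin{equation}\label{eq:level}
x\,\ell(P_\Gamma)\le\ell(U).
\end{equation}

We use the following result. For norms it is \cite[Theorem 2.5]{Pisier} combined with John's theorem. The case of seminorms follows by passing to the quotient by the kernel.

\begin{theorem}[Pisier's Inequality]\label{thm:pisier}
Let $V$ be a seminorm on $\R^N$, $N\ge2$. Let $F:\R^N\to\R^N$ be bounded and measurable, and put $U=\E[F(g)g^\top]$. Then
\[
\big(\E V(Ug)^2\big)^{1/2}\le C\log N\,\big(\E V(F(g))^2\big)^{1/2}.
\]
\end{theorem}

\subsection{Proof of Lemma \ref{lem:key}}
Let $n=D_1(L)$ and $\alpha=L/(2n)$. Among the bands with $\ell(P_\Lambda)\le\alpha|\Lambda|$, choose one that is maximal under inclusion. If $s=|\Lambda|/(2n)$ were at least $1$, we would have $D(sL)\ge|\Lambda|=2ns$, contradicting the definition of $n$. So $|\Lambda|<2n$.

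By maximality and the triangle inequality, every band $\Gamma$ disjoint from $\Lambda$ satisfies
\begin{equation}\label{eq:expensive}
\ell(P_\Gamma)\ge\ell(P_{\Lambda\cup\Gamma})-\ell(P_\Lambda)\ge\alpha|\Gamma|.
\end{equation}

Put $Q=I-P_\Lambda$. By monotone convergence along a countable dense subset, it suffices to bound $w(QK)$ for finite sets $K\subset\{V\le L\}$. Let $F(g)\in K$ maximize $\langle g,Qf\rangle$, and let $U=\E[F(g)g^\top]$. Then $w(QK)=\tr(QU)$, and Theorem \ref{thm:pisier} gives $\ell(U)\le CL\log N$.

The average $\bar U=N^{-1}\sum_{s\in\Z_N}\sh^sU\sh^{-s}$ is circulant and satisfies $\ell(\bar U)\le\ell(U)$. Since $Q$ commutes with $\sh$, we have $\tr(Q\bar U)=\tr(QU)$. Let $u_\xi$ be the eigenvalues of $\bar U$. For $x>0$, the set $\Gamma_x=\{\xi\notin\Lambda:|u_\xi|\ge x\}$ is a band. By \eqref{eq:level} and \eqref{eq:expensive},
\[
x\,\alpha\,|\Gamma_x|\le x\,\ell(P_{\Gamma_x})\le CL\log N.
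\]
So the $i$-th largest $|u_\xi|$ outside $\Lambda$ is at most $Cn\log N/i$. Consequently,
\[
w(QK)=\tr(Q\bar U)\le\sum_{\xi\notin\Lambda}|u_\xi|\le Cn\log^2N.\tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{lem:type2}}
Let $n=D_2(\tau L)$. The kernel of $V$ is shift-invariant, so it is the range of $P_{\Lambda_0}$ for some band $\Lambda_0$. Since $\ell(P_{\Lambda_0})=0$, we have $|\Lambda_0|\le n$. The set $K=\{f:V(f)\le L,\ P_{\Lambda_0}f=0\}$ is compact. Let $\hat f$ be the unitary Fourier transform, and let $\mathcal Q$ be the convex hull of the vectors $(|\hat f(\xi)|^2)_\xi$ for $f\in K$. It is also compact.

Take $y=\sum_i\alpha_i|\hat f_i|^2\in\mathcal Q$, written as a convex combination. Let $U$ be the circulant with eigenvalues $\sqrt{y_\xi}$. Comparing covariances shows that $Ug$ has the law of
\[
\sum_i\sum_{s\in\Z_N}\sqrt{\alpha_i/N}\;z_{i,s}\,\sh^sf_i,
\]
with independent standard Gaussians $z_{i,s}$. Type 2 gives $\ell(U)\le\tau L$. By \eqref{eq:level}, for $0<x\le1$,
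\begin{equation}\label{eq:count}
|\{\xi:y_\xi\ge x\}|\le D(\tau L/\sqrt x)\le n/x.
\end{equation}
Therefore
\[
\Psi(y):=\sum_\xi\frac{y_\xi}{1+y_\xi}\le\sum_\xi\min\{1,y_\xi\}\le\int_0^1\min\{N,n/x\}\,dx\le n(1+\log N).
\]
Let $y$ maximize $\Psi$ over $\mathcal Q$. For each $f\in K$, first-order optimality gives
\[
\sum_\xi\frac{|\hat f(\xi)|^2}{(1+y_\xi)^2}\le\sum_\xi\frac{y_\xi}{(1+y_\xi)^2}\le n(1+\log N).
\]
Take $\Lambda=\Lambda_0\cup\{\xi:y_\xi\ge1\}$. Then $|\Lambda|\le2n$ by \eqref{eq:count}, and $\|f-P_\Lambda f\|^2\le4n(1+\log N)$ for $f\in K$. For a general $f$ with $V(f)\le L$, apply this to $f-P_{\Lambda_0}f\in K$.\hfill$\square$

\section{Proofs of the Sharpness Results}\label{app:sharp}
We use the fact that EXP3 has regret $\tilde O(\sqrt{kb})$ over $b$ rounds against the best fixed arm \cite{ACFS}. To apply it to subgaussian rewards, clip them at $\pm C\sqrt{\log T}$. This changes each mean by at most $T^{-2}$.

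\subsection{Proof of Theorem \ref{thm:sharp}}
Let $N=T$ be large, and define
\[
V(f)=\max_{1\le h\le N}(N/h)^\beta\,\|\sh^hf-f\|_{L^1}.
\]
Consider a circulant $W$ whose eigenvalues are independent random signs, one for each pair $\{\xi,-\xi\}$. It is real, symmetric and orthogonal. By Hoeffding's inequality, we can fix the signs so that every entry of $W$ is at most $C\sqrt{\log N/N}$ in absolute value. Set $V'(f)=V(Wf)$. Since $WP_\Lambda g=P_\Lambda Wg$ has the law of $P_\Lambda g$, the two measures have the same bandwidth.

\medskip\noindent{\em The bandwidth.}
Each coordinate of $(\sh^h-I)P_\Lambda g$ has variance $(4/N)\sum_{\xi\in\Lambda}\sin^2(\pi\xi h/N)$. For the band of the $n$ lowest frequencies, this is at most $C(n/N)\min\{1,nh/N\}^2$. So that band has $\E V(P_\Lambda g)=\tilde O(n^{\beta+1/2}/\sqrt N)$.

Conversely, for any band of size $n\ge4$, there is an $x\ge n/4$ such that at least $cn/\log N$ of its elements satisfy $x\le|\xi|<2x$. With $h=\max\{1,\lfloor N/(4x)\rfloor\}$, these elements have $|\xi|h/N\in[1/8,1/2]$, and $N/h\ge2x$. Hence $\E V(P_\Lambda g)=\tilde\Omega(n^{\beta+1/2}/\sqrt N)$. This proves \eqref{eq:power}.

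It follows that $D_1(1)=\tilde\Theta(T^{1-\beta})$. Theorem \ref{thm:lb} gives the claimed lower bound for $V$, and Theorem \ref{thm:ub} gives the claimed upper bound for $V'$.

\medskip\noindent{\em The upper bound for $V$.}
Split $[T]$ into blocks of lengths between $b$ and $2b$, and restart EXP3 on each. The best fixed arm of each block loses, in total over the blocks, at most
\[
\frac2b\sum_{a=1}^2\sum_{|h|<2b}\sum_{t\in\Z_N}|r_a(t+h)-r_a(t)|\le CT(b/T)^\beta.
\]
The regret is thus $\tilde O(T/\sqrt b+T(b/T)^\beta)$. Take $b\asymp T^{2\beta/(2\beta+1)}$.

\medskip\noindent{\em The lower bound for $V'$.}
Let $p=N^{-\beta}/4$. Let $\theta\in\{0,\pm1\}^N$ have independent symmetric coordinates, each nonzero with probability $p$. Set $r_1=W\theta$ and $r_2=0$, with standard Gaussian noise. We have $V'(r_1)=V(\theta)\le2N^\beta\|\theta\|_{L^1}$. By Bernstein's inequality, $V'(r_1)\le1$ and $\|r_1\|_{L^\infty}\le1$ except with probability $\exp(-N^{\Omega(1)})$. Since $|r_1(t)|\le\sqrt N$ always, the exceptional event contributes $o(1)$ to the regret.

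Reveal all of arm 1's noisy rewards $y=r_1+g$ to the learner in advance. Then $y'=Wy$ equals $\theta$ plus white noise. The posterior means $\hat\theta_s$ are independent and symmetric, and Bayes' rule gives $|\hat\theta_s|\le2p\,|\sinh y'_s|$. Thus $\E\hat\theta_s^2\le Cp^2$. The learner's expected reward in round $t$ is at most $\E|(W\hat\theta)(t)|\le Cp$.

On the other hand, $\E r_1(t)^2=p$ and $\E r_1(t)^4\le3p^2+p\max_sW_{ts}^2\le4p^2$. By symmetry and H\"older's inequality, the best arm earns
\[
\tfrac12\E|r_1(t)|\ge\frac{(\E r_1(t)^2)^{3/2}}{2(\E r_1(t)^4)^{1/2}}\ge\frac{\sqrt p}{4}.
\]
The regret is therefore $\Omega(T\sqrt p)=\Omega(T^{1-\beta/2})$.\hfill$\square$

\subsection{Proof of Proposition \ref{prop:k}}
For $V_{1,\infty}$, restarting EXP3 every $b$ rounds as in \cite{BGZ} gives regret $\tilde O(T\sqrt{k/b}+b)$. The choice $b\asymp k^{1/3}T^{2/3}$ matches the lower bound in \eqref{eq:krange}.

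For $V_{\beta,1}$, the upper bound is in \eqref{eq:krange}. For the lower bound we use bumps, as in \cite{JXKF}. Take $m=\lfloor(kT)^{1/(2\beta+1)}\rfloor$ blocks of length $b=\lfloor T/m\rfloor$. The hypothesis on $k$ gives $m\ge k$ and $b\ge k$. Fix a smooth function $\chi:\R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$. Put $\eps=c_\beta\sqrt{k/b}/\log T$. In each block, an independent uniformly random arm has mean $\eps\chi(i/b)$ in the block's $i$-th round. All other means are zero, and the noise is standard Gaussian.

One bump has variation $O_\beta(\eps m^{\beta-1})$. With probability at least $1-T^{-2}$, every arm receives $O((m/k)\log T)$ bumps. Its variation is then $O_\beta(\eps m^\beta\log T/k)$, which is at most $1$ for small $c_\beta$.

Fix a block and condition on the earlier history. The Kullback--Leibler divergence from the law with no bump to the law with a bump on arm $a$, averaged over $a$, is at most $\eps^2b/(2k)$. By Pinsker's inequality, in each round the policy selects the bump's arm with probability at most $1/k+\sqrt{\eps^2b/(4k)}\le3/4$. Each block thus contributes $\Omega(\eps b)$. The total is $\Omega(\eps T)=\tilde\Omega(\sqrt{kmT})$, and instances outside the budget account for at most $\eps/T$ of it.\hfill$\square$

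\end{document}
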